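# A Tseng Type Method for Inclusion and Fixed Point Problems with Noisy Evaluations: Strong Convergence and a Sharp Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suparatulatorn and Khemphet proved that a Tseng type viscosity method converges strongly to a common solution of $0\in(A+B)x$ and $x=Sx$ when $A$ is monotone and Lipschitz and all evaluations are exact. We modify the method, without adding evaluations, so that it converges almost surely in norm to the same point when the values of $A$ and $S$ carry persistent random errors. We assume that the Hilbert space is separable, $A$ and $B$ are maximal monotone, $A$ has full domain, $S$ is quasi-nonexpansive with $I-S$ demiclosed at zero, and a solution exists. No continuity or growth condition is imposed on $A$. The conditional tail probabilities and truncated means of the errors must tend to zero, uniformly on each ball, at a known but arbitrarily slow rate. This admits centered errors with any prescribed superlinear moment, and also Cauchy errors. A variant tolerates errors in the resolvent of $B$. For centered errors dominated by a member of a given family of integrable random variables, a universally convergent method exists if and only if the family is a countable union of uniformly integrable families. The original theorem is recovered as a special case.

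**Keywords:** inclusion problem; fixed point problem; Tseng's splitting method; viscosity approximation; stochastic approximation; uniform integrability

## 1. Introduction

Many problems in convex optimization and signal recovery can be written as monotone inclusions or fixed point equations. The operators involved are often nonsmooth, and their values often come from measurements. This raises the question of how much regularity and accuracy a strongly convergent method needs.

Let $H$ be a real Hilbert space, let $A,B:H\to2^H$ be monotone, and let $S:H\to H$. We seek a point of
$$\Omega=(A+B)^{-1}(0)\cap Fix(S).$$
More precisely, given a contraction $f$, we seek the viscosity solution $p=P_\Omega f(p)$ in the sense of Moudafi [1].

Forward–backward splitting goes back to Lions and Mercier [2] and Passty [3]. Tseng [4] added a correction step to handle monotone Lipschitz $A$, and Gibali and Thong [5] gave strongly convergent versions with self-adaptive step sizes. Line searches allow some non-Lipschitz continuous operators; see [6] for a recent weak convergence result. Explicit regularized iterations for a single monotone operator were studied by Bruck [7] and Nevanlinna [8]. For the combined problem, Suparatulatorn and Khemphet [9, Theorem 1] proved strong convergence to $p$ when $A$ is monotone and Lipschitz and $S$ is nonexpansive. Related later methods add inertia and allow demicontractive mappings [10].

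Random errors have been studied under stronger assumptions than ours. The regularized schemes of [11,12] converge almost surely for monotone variational inequalities in finite dimensions, under second moment conditions. The stochastic Tseng method of Nguyen and Vinh [13] requires Lipschitz $A$. It converges weakly when the variances are summable, and strongly under uniform monotonicity. The recent rates in [14,15] require Lipschitz continuity and second moments. Moments of order greater than one suffice for high probability bounds [16], and for almost sure convergence in certain problems with a unique solution [17].

This paper proves three theorems under Conditions 1–3 below, which require $A$ and $B$ to be maximal monotone, $A$ to have full domain, $S$ to be quasi-nonexpansive with $I-S$ demiclosed at zero, and $\Omega\ne\emptyset$. When errors are present, $H$ is separable.

- Theorem 1 gives almost sure strong convergence to $p$, with two evaluations of $A$, one of $S$ and one exact resolvent per step. The operator $A$ may be multi-valued, discontinuous and unbounded on bounded sets. The errors must satisfy a tail condition (Condition 4), and the weights are chosen from its rate. The errors need not decrease or have a finite mean. The theorem contains [9, Theorem 1].
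- Theorem 2 reaches the same limit when the resolvent is noisy too.
- Theorem 3 determines exactly which families of tail bounds for centered errors admit a convergent method. Whenever any method works for such a family, ours does with suitable weights. In particular, no method works for all centered integrable errors.

To our knowledge these results are new, but several ingredients are borrowed. Truncation is a standard tool for heavy tails [16], and restarting with an enlarged radius is due to Chen and Zhu [18]. Inequality (6) is the classical quasi-boundedness estimate; compare [19]. Our averaging argument follows the ergodic argument of Passty [3], and bounded variation of the regularization parameter was used by Cominetti, Peypouquet and Sorin [20]. The necessity proof is inspired by Dembo and Peres [21], who found a gap between first and higher moments in testing hypotheses about a mean.

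Section 2 collects known facts. Section 3 presents the algorithm and the theorems, Section 4 gives two applications, and Section 5 concludes.

## 2. Mathematical Preliminaries

The projection onto a nonempty closed convex set $K\subset H$ satisfies
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad(x\in H,\ y\in K).\tag{1}$$
We write $[x]_T$ for the projection of $x$ onto the closed ball of radius $T$ about $0$, and call it the *truncation* of $x$. Truncation is odd and nonexpansive. We also use
$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2}$$

**Definition 1.** A map $S$ with a fixed point is *quasi-nonexpansive* if $\|Sz-q\|\le\|z-q\|$ for all $z\in H$ and $q\in Fix(S)$. The map $G=I-S$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $Gz_n\to0$ imply $Gz=0$.

Nonexpansive maps with a fixed point have both properties. If $S$ is quasi-nonexpansive, then $Fix(S)$ is closed and convex, and
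$$\|Gz\|^2\le2\langle Gz,z-q\rangle,\qquad\|Gz\|\le2\|z-q\|\qquad(q\in Fix(S)).\tag{3}$$

**Definition 2.** A family $\mathcal X$ of nonnegative random variables is *uniformly integrable* if $\sup_{X\in\mathcal X}\mathbb E(X1_{\{X>t\}})\to0$ as $t\to\infty$.

**Lemma 1** (Minty, Rockafellar; see [22]). *Let $A$ and $B$ be maximal monotone with $\operatorname{dom}A=H$. Then $A$ is bounded on a neighborhood of each point, and $A+B$ is maximal monotone with a closed convex zero set. For $\lambda>0$, the resolvent $J_{\lambda B}=(I+\lambda B)^{-1}$ is a nonexpansive map defined on $H$.*

**Lemma 2** (Doob). *A series of real martingale differences $M_n$ with $\sum\mathbb EM_n^2<\infty$ converges almost surely.*

## 3. Convergence Analysis

The following conditions are assumed throughout.

**Condition 1.** $\Omega\neq\emptyset$.

**Condition 2.** $A,B:H\to2^H$ are maximal monotone, and $\operatorname{dom}A=H$.

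**Condition 3.** $S$ is quasi-nonexpansive, $G=I-S$ is demiclosed at zero, and $f:H\to H$ is $\rho$-Lipschitz with $\rho<1$.

Thus $\Omega$ is closed and convex, and $P_\Omega\circ f$ has a unique fixed point $p$. Fix $v^*\in Ap$ with $-v^*\in Bp$.

An evaluation of $A$ at $x$ returns $\tilde Ax=a+\xi$, where $a$ is some element of $Ax$. An evaluation of $S$ returns $\tilde Sx=Sx+\xi$. Each evaluation has its own error $\xi$.

The algorithm has two modes. The *exact mode* is for the case in which all errors are known to be zero. In the *noisy mode*, $H$ is separable and the evaluations are adapted to a filtration. We write $\mathbb E'$ and $\mathbb P'$ for conditioning on the $\sigma$-field preceding the evaluation in question. The point $x$ and the true value, $a$ or $Sx$, are assumed measurable with respect to that $\sigma$-field.

**Condition 4** (noisy mode). There is a nonincreasing $h:(0,\infty)\to(0,1]$ with $h(t)\to0$ as $t\to\infty$, and for each $r>0$ there is a constant $C_r$, such that every evaluation satisfies
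$$\|\mathbb E'[\xi]_t\|+\mathbb P'(\|\xi\|>t)\le C_rh(t)\qquad(t\ge1)$$
almost surely on the event $\|x\|\le r$.

The constants $C_r$ may grow arbitrarily and need not be known. For conditionally symmetric errors the first term vanishes, so no moment is needed. For errors with $\mathbb E'\xi=0$, we have $\|\mathbb E'[\xi]_t\|\le\mathbb E'(\|\xi\|-t)_+$, and hence
$$\|\mathbb E'[\xi]_t\|+\mathbb P'(\|\xi\|>t)\le\mathbb E'\big(\|\xi\|1_{\{\|\xi\|>t\}}\big)\qquad(t\ge1).\tag{4}$$
It is then enough that $\mathbb E'\varphi(\|\xi\|)$ be bounded on each ball, for one positive nondecreasing $\varphi$ with $\varphi(t)/t\to\infty$.

---

**Algorithm 1.** A truncated Tseng type method

**Initialization:** Choose $x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $\kappa\ge2$. Set $k_1=1$ and $R_1=\kappa$.

**Step 1.** With $\theta_n=k_n^{-3/4}$ and $T_n=\kappa k_n^{1/8}$, compute
$$\begin{aligned}
a_n&=[\tilde Ax_n]_{T_n},& y_n&=J_{\lambda_nB}(x_n-\lambda_na_n),\\
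b_n&=[\tilde Ay_n]_{T_n},& z_n&=y_n-\lambda_n(b_n-a_n),\\
g_n&=[z_n-\tilde Sz_n]_{T_n},& w_n&=z_n-\theta_ng_n,
\end{aligned}$$
$$u_n=\alpha_nf(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_nw_n.$$

**Step 2.** If $\|u_n\|\le R_n$, set $x_{n+1}=u_n$ and $R_{n+1}=R_n$. Otherwise *restart*: set $x_{n+1}=x_1$ and $R_{n+1}=2R_n$.

**Step 3.** Let $\lambda_n'=\min\{\lambda_n,\ \mu\|x_n-y_n\|/\|a_n-b_n\|\}$, with $\lambda'_n=\lambda_n$ if $a_n=b_n$. Call $n$ *regular* if the mode is exact, no truncation in Step 1 changed its argument, Step 2 did not restart, and $\lambda_n'\ge\lambda_1\theta_n/\kappa$. Set
$$(k_{n+1},\lambda_{n+1})=\begin{cases}(k_n,\ \lambda_n')&\text{if $n$ is regular},\\ \big(k_n+1,\ \lambda_1(k_n+1)^{-3/4}\big)&\text{otherwise}.\end{cases}$$
Increase $n$ by one and return to Step 1.

---

By construction,
$$k_n\le n,\qquad\lambda_1\theta_n/\kappa\le\lambda_n\le\lambda_1\theta_n,\qquad\theta_nT_n=\kappa k_n^{-5/8}.\tag{5}$$
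In the noisy mode, $k_n=n$ and $\lambda_n=\lambda_1n^{-3/4}$.

**Condition 5.** The weights satisfy $0<\alpha_n\le1-\beta_n$, $0<\inf\beta_n\le\sup\beta_n<1$ and $\sum\alpha_n=\infty$. The numbers $\varepsilon_n=\alpha_n/(\beta_n\lambda_n)$ tend to zero, and $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$ if $k_n\to\infty$. In the noisy mode the weights are deterministic and $h(T_n/2)/\varepsilon_n\to0$.

**Remark 1.** Condition 5 can always be met. Take $\beta_n=1/2$ and $\alpha_n=\lambda_n\varepsilon_n/2$. By (5), the choice
$$\varepsilon_n=\frac1{\lambda_1\log\log(n+15)}$$
works for every run in the exact mode. It also works in the noisy mode whenever $h(t)=O((\log t)^{-\delta})$ for some unknown $\delta>0$. For general $h$, take $\varepsilon_n=\lambda_1^{-1}\max\{h(T_n/2)^{1/2},n^{-1/4}\}$.

The first lemma shows that truncation nearly preserves monotonicity relative to any fixed point of the graph of $A$.

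**Lemma 3.** *Consider an evaluation at $x$ with $\|x\|\le r$, and a vector $a$ determined before it.*

*(i) In the noisy mode, if $T\ge2$ and $\|a\|\le T/2$, then*
$$\|\mathbb E'[a\pm\xi]_T-a\|\le C_r(1+2\|a\|)h(T/2).$$

*(ii) Let $v\in Aq$. There are constants $C,T_0$, independent of $x$, $a$ and the evaluation, such that for $a\in Ax$ and $T\ge T_0$,*
$$\langle[a]_T-v,x-q\rangle\ge0$$
*and, in the noisy mode,*
$$\langle\mathbb E'[a+\xi]_T-v,x-q\rangle\ge-Ch(T/2).$$

**Proof.** (i) The vector $[a\pm\xi]_T-[\pm\xi]_T-a$ vanishes when $\|\xi\|\le T/2$, and always has norm at most $2\|a\|$. Apply Condition 4.

(ii) Put $D=r+\|q\|$. By Lemma 1, the values of $A$ on some closed ball of radius $\delta>0$ about $q$ are bounded by a constant $K_0$. For $a\ne0$, monotonicity between $x$ and $q+\delta a/\|a\|$ gives
$$\langle a,x-q\rangle\ge\delta\|a\|-K_0(D+\delta).$$
This also holds for $a=0$. With $K_1=K_0(D+\delta)+D\|v\|$, it follows that
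$$\langle\tau a-v,x-q\rangle\ge\delta\tau\|a\|-K_1\qquad(0\le\tau\le1).\tag{6}$$
The first assertion follows from monotonicity if $\|a\|\le T$, and from (6) if $\|a\|>T\ge K_1/\delta$.

Let $W$ denote the left side of the second assertion. Suppose $\|a\|\le T/2$. Then (i), monotonicity and (6) give
$$W\ge\max\{0,\delta\|a\|-K_1\}-DC_r(1+2\|a\|)h(T/2).$$
For large $T$, the number $\omega=2DC_rh(T/2)/\delta$ is at most $1$. Using $\max\{0,s\}\ge\omega s$, we obtain $W\ge-\omega K_1-DC_rh(T/2)$, as required.

Suppose $\|a\|>T/2$. Since $\|[a+\xi]_T-[a]_T\|\le\min\{\|\xi\|,2T\}$, inequality (6) gives
$$W\ge\delta T/2-K_1-D\big(\sqrt T+2TC_rh(\sqrt T)\big).$$
This is positive for large $T$. $\square$

From now on, $C$ denotes constants that may depend on a radius $r$ and on fixed test points, but not on $n$.

**Lemma 4.** *There is a summable sequence $\sigma_n\ge0$ with the following property. For each $r>0$ there is a deterministic $C$ such that, whenever $\|x_n-p\|\le r$, the vectors $y_n,z_n,Gz_n,w_n,u_n$ have norm at most $C$, and*
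$$\begin{gathered}\|z_n-y_n\|^2\le\mu\|x_n-y_n\|^2+C\sigma_n,\\ \theta_n^2\|g_n\|^2\le\theta_n^2\|Gz_n\|^2+\sigma_n,\qquad\theta_n^2\|g_n-Gz_n\|^2\le C\sigma_n.\end{gathered}\tag{7}$$

**Proof.** Since $p=J_{\lambda_nB}(p-\lambda_nv^*)$,
$$\|y_n-p\|\le\|x_n-p\|+\lambda_n(T_n+\|v^*\|),\quad\|z_n-y_n\|\le2\lambda_nT_n,\quad\|w_n-z_n\|\le\theta_nT_n.\tag{8}$$
With (3) and (5), this proves boundedness.

Call $n$ *exceptional* if it is not regular or if $\lambda_n'<\sqrt\mu\,\lambda_n$. Among the indices with a given value of $k_n$, at most one is not regular. By (5), at most $2\log\kappa/\log(1/\mu)$ of them are regular and exceptional. Put $\sigma_n=\theta_n^2T_n^2=\kappa^2k_n^{-5/4}$ for exceptional $n$, and $\sigma_n=0$ otherwise. Then $\sum\sigma_n<\infty$.

For exceptional $n$, (7) follows from (5), (8), $\|g_n\|\le T_n$ and $T_n\ge1$. For the other indices, $g_n=Gz_n$ and $\lambda_n\|b_n-a_n\|\le\sqrt\mu\,\|x_n-y_n\|$. $\square$

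Call a real sequence $(e_n)$ *negligible* if $e_n=e_n'+e_n''$, where $\sum e_n'$ converges and $e_n''=o(\alpha_n)$. Negligible sequences form a vector space, and changing finitely many terms preserves negligibility. If $(e_n)$ is negligible, then for each $\eta>0$ there is $N$ such that
$$\Big|\sum_{n=m}^le_n\Big|\le\eta\Big(1+\sum_{n=m}^l\alpha_n\Big)\qquad(l\ge m\ge N).\tag{9}$$

**Lemma 5.** *Fix $r>0$ and $v\in Aq$, and put $\chi_n=1_{\{\|x_n-p\|\le r\}}$. Let $(\gamma_n)$ be either $(\beta_n)$ or $(\beta_n\varepsilon_n)$. Almost surely,*

*(i) $\chi_n\gamma_n\lambda_n\langle b_n-v,y_n-q\rangle$ is bounded below by a negligible sequence;*

*(ii) $\chi_n\gamma_n\theta_n\langle g_n-Gz_n,z_n-q\rangle$ is negligible.*

**Proof.** In the exact mode, the first sequence is eventually nonnegative and the second is eventually zero. If $(k_n)$ is bounded, this holds because all large $n$ are regular. Otherwise $T_n\to\infty$, and it follows from Lemmas 3(ii) and 4.

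In the noisy mode, subtract from each term its conditional expectation just before the evaluation of $\tilde Ay_n$, respectively $\tilde Sz_n$. By Lemma 4, the resulting martingale differences are bounded by $Cn^{-5/8}$. Their series converge almost surely by Lemma 2.

By Lemma 3, for large $n$ the conditional expectation is at least $-C\lambda_nh(T_n/2)$ in (i), and has absolute value at most $C\lambda_nh(T_n/2)$ in (ii). Condition 5 gives $\lambda_nh(T_n/2)=o(\alpha_n)$. $\square$

Now set
$$\Gamma_n=\|x_n-p\|^2,\qquad D_n=\|x_n-y_n\|^2+\|x_n-z_n\|^2+\theta_n\|Gz_n\|^2.$$
A *test triple* is a triple $(q,v,v')$ with $v\in Aq$ and $v'\in Bq$.

**Lemma 6.** *Fix $r>0$ and a test triple. Almost surely there are $c_0>0$ and negligible sequences $(e_n)$, $(\hat e_n)$ such that, whenever $\|x_n-p\|\le r$,*
$$\|u_n-p\|^2\le\Gamma_n-2(1-\rho)\alpha_n\Gamma_n+2\alpha_n\langle f(p)-p,x_n-p\rangle-c_0D_n+e_n,\tag{10}$$
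$$2\alpha_n\langle v+v',y_n-q\rangle\le\varepsilon_n\big(\|x_n-q\|^2-\|u_n-q\|^2\big)+C\alpha_n\|Gz_n\|+\hat e_n.\tag{11}$$

**Proof.** We have $(x_n-z_n)/\lambda_n-b_n\in By_n$ and
$$\|z_n-q\|^2=\|x_n-q\|^2-\|x_n-y_n\|^2+\|z_n-y_n\|^2-2\langle x_n-z_n,y_n-q\rangle.$$
Monotonicity of $B$ and (7) give
$$\begin{aligned}\|z_n-q\|^2\le{}&\|x_n-q\|^2-(1-\mu)\|x_n-y_n\|^2-2\lambda_n\langle v+v',y_n-q\rangle\\&-2\lambda_n\langle b_n-v,y_n-q\rangle+C\sigma_n.\end{aligned}\tag{12}$$
Also by (7),
$$\|w_n-q\|^2\le\|z_n-q\|^2-2\theta_n\langle g_n,z_n-q\rangle+\theta_n^2\|Gz_n\|^2+\sigma_n.$$

Write $u_n=(1-\beta_n)x_n+\beta_nw_n+\alpha_n(f(x_n)-x_n)$. Expand $\|u_n-q\|^2$, use (2), and apply Young's inequality to the term $2\alpha_n\beta_n\langle f(x_n)-x_n,w_n-x_n\rangle$. Together with the preceding estimates, this yields
$$\begin{aligned}\|u_n-q\|^2\le{}&\|x_n-q\|^2+2\alpha_n\langle f(x_n)-x_n,x_n-q\rangle-2\beta_n\lambda_n\langle v+v',y_n-q\rangle\\&+\beta_n\big(\theta_n^2\|Gz_n\|^2-2\theta_n\langle Gz_n,z_n-q\rangle\big)\\&-\beta_n(1-\mu)\|x_n-y_n\|^2-\tfrac12\beta_n(1-\beta_n)\|x_n-w_n\|^2+\zeta_n,\end{aligned}\tag{13}$$
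where
$$\zeta_n=-2\beta_n\lambda_n\langle b_n-v,y_n-q\rangle-2\beta_n\theta_n\langle g_n-Gz_n,z_n-q\rangle+C(\sigma_n+\alpha_n^2).$$
Since $\alpha_n\le\lambda_1\varepsilon_n\to0$, Lemma 5 shows that $\chi_n\zeta_n$ and $\chi_n\varepsilon_n\zeta_n$ are bounded above by negligible sequences.

Multiply (13) by $\varepsilon_n$. We have $\varepsilon_n\beta_n\lambda_n=\alpha_n$, $\varepsilon_n\theta_n\le C\alpha_n$ and $\varepsilon_n\alpha_n=o(\alpha_n)$. With the bounds of Lemma 4, this proves (11).

For (10), apply (13) to the triple $(p,v^*,-v^*)$. By (3), the second line of (13) is at most $-\beta_n\theta_n(1-\theta_n)\|Gz_n\|^2$. Since $\theta_ng_n=z_n-w_n$, (7) gives
$$\|x_n-z_n\|^2+\theta_n^2\|Gz_n\|^2\le C\big(\|x_n-y_n\|^2+\|x_n-w_n\|^2+\sigma_n\big).$$
As $\theta_n=\theta_n(1-\theta_n)+\theta_n^2$, the three negative terms add up to at most $-c_0D_n+C\sigma_n$ for some $c_0>0$. Finally,
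$$\langle f(x_n)-x_n,x_n-p\rangle\le-(1-\rho)\Gamma_n+\langle f(p)-p,x_n-p\rangle.$$
This proves (10). $\square$

We can now prove the main theorem.

**Theorem 1.** *Under Conditions 1–5, the sequence $(x_n)$ of Algorithm 1 converges strongly to $p=P_\Omega f(p)$. This holds for every run in the exact mode, and almost surely in the noisy mode.*

**Proof.** In the exact mode, let $\mathcal T$ be the set of all test triples. In the noisy mode, let $\mathcal T$ be a countable dense subset of that set containing $(p,v^*,-v^*)$. Fix a run on which Lemma 6 holds for all triples in $\mathcal T$ and all integers $r\ge1$. This excludes only a null set.

**Claim 1.** There are finitely many restarts.

Choose $r_0\ge\|x_1-p\|$ such that
$$-2(1-\rho)t^2+2\|f(p)-p\|t\le-1\qquad(t\ge r_0).$$
By Lemma 4 there is $r_1\ge r_0$ such that $\|x_n-p\|\le r_0$ implies $\|u_n-p\|\le r_1$. Fix an integer $r\ge r_1+1$.

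Suppose there are infinitely many restarts, so that $R_n\to\infty$. Take a restart late enough that afterwards $R_n>r+\|p\|$ and (9) holds with $\eta=1$ for the sequence in (10). Another restart follows, so there is a first subsequent index $l$ with $\|u_l-p\|>r$. No restart occurs in between.

Let $m\le l$ be the last index with $\|x_m-p\|\le r_0$. This index comes after the chosen restart, and $m<l$ by the choice of $r_1$. For $m<n\le l$ we have $r_0<\|x_n-p\|\le r$. Summing (10) over these indices gives
$$r^2<\|u_l-p\|^2\le r_1^2+\sum_{n=m+1}^l(e_n-\alpha_n)\le r_1^2+1,$$
a contradiction. This proves Claim 1.

Hence $(x_n)$ is bounded and $x_{n+1}=u_n$ for all large $n$. From now on, use an integer $r\ge\sup_n\|x_n-p\|$.

Fix $s>0$. Split the indices after the last restart into consecutive intervals $I_j=[m_j,m_{j+1})$, each as short as possible subject to $s_j:=\sum_{n\in I_j}\alpha_n\ge s$. Then $s_j\to s$. By (9), the sums of a negligible sequence over subintervals of $I_j$ tend to zero uniformly as $j\to\infty$. Write
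$$\operatorname{Av}_j(t_n)=\frac1{s_j}\sum_{n\in I_j}\alpha_nt_n.$$

**Claim 2.** $\operatorname{Av}_j\big(\|x_n-y_n\|+\|x_n-z_n\|+\|Gz_n\|\big)\to0$.

Summing (10) shows that $\sum_{n\in I_j}D_n$ is bounded in $j$. Since $\alpha_n\le\lambda_1\varepsilon_n\theta_n$ and $\theta_n\le1$,
$$\operatorname{Av}_j\big(\|x_n-y_n\|^2+\|x_n-z_n\|^2+\|Gz_n\|^2\big)\le\frac{\lambda_1}{s}\Big(\max_{n\in I_j}\varepsilon_n\Big)\sum_{n\in I_j}D_n\to0.$$
The Cauchy–Schwarz inequality gives the claim.

**Claim 3.** Every weak cluster point $\bar x$ of $(\operatorname{Av}_j(x_n))_j$ lies in $\Omega$.

By Claim 2, the averages of $y_n$ and $z_n$ converge weakly to $\bar x$ along the same subsequence.

Let $\hat x=P_{Fix(S)}\bar x$ and $\eta>0$. There is $\delta>0$ such that $\|Gz_n\|<\delta$ implies $\langle\bar x-\hat x,z_n-\hat x\rangle\le\eta$. Otherwise, weak compactness and demiclosedness would give a fixed point of $S$ violating (1). Since $(z_n)$ is bounded, there is a constant $K_\eta$ with
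$$\langle\bar x-\hat x,z_n-\hat x\rangle\le\eta+K_\eta\|Gz_n\|\qquad\text{for all }n.$$
Averaging gives $\|\bar x-\hat x\|^2\le\eta$. As $\eta$ is arbitrary, $\bar x\in Fix(S)$.

Next we show that every $(q,v,v')\in\mathcal T$ satisfies
$$\limsup_{j\to\infty}\operatorname{Av}_j\big(\langle v+v',y_n-q\rangle\big)\le0.\tag{14}$$

*Case a: $(k_n)$ is bounded.* Then $\inf\lambda_n>0$ and all large $n$ are regular. For these $n$, we have $(x_n-z_n)/\lambda_n\in(A+B)y_n$. Monotonicity gives $\langle v+v',y_n-q\rangle\le C\|x_n-z_n\|$, and Claim 2 yields (14).

*Case b: $k_n\to\infty$.* The sequence $(\varepsilon_n)$ has bounded variation and tends to zero. By summation by parts, the series
$$\sum_n\varepsilon_n\big(\|x_n-q\|^2-\|x_{n+1}-q\|^2\big)$$
converges, so its terms are negligible. Summing (11) over $I_j$ and using Claim 2 yields (14).

Thus $\langle v+v',q-\bar x\rangle\ge0$ on $\mathcal T$, and by density for all test triples. Maximality of $A+B$ gives $0\in(A+B)\bar x$.

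**Claim 4.** $\Gamma_n\to0$.

By Claim 3 and (1),
$$\limsup_{j\to\infty}\operatorname{Av}_j\big(\langle f(p)-p,x_n-p\rangle\big)\le0.\tag{15}$$
Put $K=2r\|f(p)-p\|$ and $\gamma=2(1-\rho)$. Neither depends on $s$. By (10),
$$\Gamma_{n'}\le\Gamma_n+Ks+o(1)\qquad(m_j\le n\le n'\le m_{j+1}),\tag{16}$$
uniformly as $j\to\infty$. In particular,
$$\sum_{n\in I_j}\alpha_n\Gamma_n\ge s(\Gamma_{m_{j+1}}-Ks)-o(1).$$
Summing (10) over $I_j$ and using (15), we obtain
$$(1+\gamma s)\Gamma_{m_{j+1}}\le\Gamma_{m_j}+\gamma Ks^2+o(1).$$
Hence $\limsup_j\Gamma_{m_j}\le Ks$, and (16) gives $\limsup_n\Gamma_n\le2Ks$. Since $s>0$ is arbitrary, $x_n\to p$. $\square$

With exact Lipschitz data, the step sizes do not vanish, and the original theorem is recovered.

**Corollary 1.** *Consider the exact mode.*

*(i) If the hypotheses of Theorem 1 hold and $A$ is single-valued and Lipschitz near $p$, then all large $n$ are regular and $\inf\lambda_n>0$.*

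*(ii) Under the hypotheses of [9, Theorem 1], and for all sufficiently large $\kappa$, Algorithm 1 generates the same sequence as the algorithm of [9], and the hypotheses of Theorem 1 hold.*

**Proof.** (i) Suppose $k_n\to\infty$. Theorem 1, (3) and (8) give $x_n,y_n,z_n\to p$ and $Gz_n\to0$. So truncations eventually have no effect, and restarts cease by Claim 1. Since $\lambda_n\to0$, the local Lipschitz bound gives $\lambda_n'=\lambda_n$ for large $n$. All large $n$ are therefore regular, a contradiction. Thus $(k_n)$ is bounded, and (5) applies.

(ii) Let $L$ be a Lipschitz constant of $A$. The iterates of [9] are bounded, and its step sizes are at least $\min\{\lambda_1,\mu/L\}$ [9, Lemma 5 and Claim 1]. Take $\kappa\ge\max\{2,\lambda_1L/\mu\}$ large enough to bound $\|x_n\|$, $\|Ax_n\|$, $\|Ay_n\|$ and $\|Gz_n\|$ along that sequence. By induction every $n$ is regular, so $\theta_n=1$, $w_n=Sz_n$, and the two algorithms coincide.

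A continuous monotone map on $H$ is maximal monotone, so Conditions 1–3 hold. Since $k_n\equiv1$ and $\inf\lambda_n>0$, the weights of [9] satisfy Condition 5. $\square$

We next allow errors in the resolvent. Suppose that an evaluation returns $\tilde J_{\eta B}x=J_{\eta B}x+\xi$, and that these errors also satisfy Condition 4, with constants independent of $\eta\in(0,1]$. Put
$$\eta_n=\max\big\{T_n^{-1/2},\ h(\sqrt{T_n}/2)^{1/2}\big\}.$$
In the noisy mode, replace the definitions of $a_n,y_n,b_n$ in Step 1 by
$$a_n=0,\qquad y_n=x_n,\qquad b_n=[\tilde Ax_n]_{T_n}+\eta_n^{-1}\big[x_n-\tilde J_{\eta_nB}x_n\big]_{\sqrt{T_n}}.\tag{17}$$

**Theorem 2.** *In this setting, assume Conditions 1–5 and $\eta_n/\varepsilon_n\to0$. Then $x_n\to p$ strongly, almost surely. The choice $\beta_n=1/2$, $\varepsilon_n=\sqrt{\eta_n}/\lambda_1$ is admissible.*

**Proof.** Since $y_n=x_n$ and $\|b_n-a_n\|\le2T_n$, estimate (8) and Lemma 4 remain valid. Lemma 5(ii) is unchanged. Expanding $z_n=x_n-\lambda_nb_n$ gives (12) with $b_n-v$ replaced by $b_n-v-v'$. It is therefore enough to prove Lemma 5(i) with this replacement, for each test triple. The rest of Lemma 6 and the proof of Theorem 1 then apply unchanged, and Case a does not occur.

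Let $\|x_n-p\|\le r$ and put $d_n=(x_n-J_{\eta_nB}x_n)/\eta_n\in B(J_{\eta_nB}x_n)$. By monotonicity,
$$\langle d_n-v',x_n-q\rangle\ge\eta_n\langle d_n-v',d_n\rangle\ge-\eta_n\|v'\|^2/4.$$
Moreover $\|\eta_nd_n\|\le2r+\|v^*\|$, because $p=J_{\eta_nB}(p-\eta_nv^*)$. For large $n$, Lemma 3(i) shows that the conditional mean of the second summand of $b_n$ differs from $d_n$ by at most
$$Ch(\sqrt{T_n}/2)/\eta_n\le C\eta_n.$$
Lemma 3(ii) applies to the first summand, and $h(T_n/2)\le\eta_n$.

Hence the conditional mean of $\chi_n\gamma_n\lambda_n\langle b_n-v-v',x_n-q\rangle$ at the start of step $n$ is at least $-C\lambda_n\eta_n$, and $\lambda_n\eta_n=o(\alpha_n)$. The corresponding martingale differences are bounded by $Cn^{-5/8}$, so Lemma 2 gives the required form of Lemma 5(i).

Finally, $\eta_n$ decreases to zero, satisfies $h(T_n/2)\le\eta_n\le1$, and is at least $\kappa^{-1/2}n^{-1/16}$. The stated weights are therefore admissible. $\square$

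It remains to ask whether prior knowledge of a rate $h$ is necessary. Let $\mathcal X$ be a nonempty family of nonnegative integrable random variables. Call the errors *$\mathcal X$-dominated* if $\mathbb E'\xi=0$ and, for each $r$, there are $X\in\mathcal X$ and $c\ge0$ such that
$$\mathbb P'(\|\xi\|>t)\le\mathbb P(X+c>t)\qquad(t\ge0)$$
at all evaluations with $\|x\|\le r$. A method may depend on $\mathcal X$, but it is not told $X$ or $c$.

For the converse we need only linear *test problems*. Let $(\mathbf e_l)$ be the standard basis of $H=\ell^2$, and let $\Lambda\mathbf e_l=2^{-l}\mathbf e_l$. Consider a random vector $Y$ such that $\mathbb EY\in\operatorname{ran}\Lambda$ and $\|Y\|$ is stochastically dominated by $X+c$ for some $X\in\mathcal X$ and $c\ge0$. Set
$$Ax=\Lambda x-\mathbb EY,\qquad B=0,\qquad S=I.$$
The unique solution is $\Lambda^{-1}\mathbb EY$. The $i$th evaluation of $A$ returns $\Lambda x-Y_i$, where the $Y_i$ are independent copies of $Y$. These errors are $\mathcal X$-dominated.

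After $n$ evaluations, the estimate of any method, even an adaptive randomized one with unlimited memory, is a measurable function $\Phi_n$ of $Y_1,\dots,Y_n$ and an independent random seed.

**Theorem 3.** *The following are equivalent.*

*(a) $\mathcal X$ is a countable union of uniformly integrable families.*

*(b) For any $\lambda_1$ and $\kappa$, there are weights for which Algorithm 1 in the noisy mode converges strongly to $p$ almost surely, for all problems satisfying Conditions 1–3 in separable Hilbert spaces and all $\mathcal X$-dominated errors.*

*(c) Some method $(\Phi_n)$ converges in probability to the solution of every test problem.*

**Proof.** (a)⇒(b). Write $\mathcal X$ as an increasing union of nonempty uniformly integrable families $\mathcal X_j$. Put
$$h_j(t)=\sup_{X\in\mathcal X_j}\mathbb E\big((X+j)1_{\{X+j>t\}}\big),\qquad h(t)=\frac{1}{2(1+t)}+\sum_{j\ge1}2^{-j-1}\frac{h_j(t)}{h_j(0)}.$$
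Each $h_j$ is bounded, nonincreasing and tends to zero. Hence $h$ decreases to zero and has values in $(0,1]$. By (4), all $\mathcal X$-dominated errors satisfy Condition 4 with this $h$. Apply Remark 1 and Theorem 1.

(b)⇒(c). Take $f=0$ and let $\Phi_n$ be the latest iterate available after $n$ evaluations of $A$.

(c)⇒(a). We realize laws as functions of a uniform variable on $(0,1)$. Let $V^1,V^2,\dots$ enumerate the $\ell^2$-valued right-continuous step functions with integral zero, rational breakpoints, and finitely supported rational values. For $l\ge2$, put $E_l=[1-2^{1-l},1-2^{-l})$. These intervals are disjoint.

The function $V^i+1_{E_l}\mathbf e_l$ is bounded and has mean $2^{-l}\mathbf e_l$. It therefore defines a test problem with solution $\mathbf e_l$. By (c), there is $N_l\ge l$ such that
$$\mathbb P(\|\Phi_{N_l}\|>1/2)\ge3/4\quad\text{under the law of }V^i+1_{E_l}\mathbf e_l,\text{ for all }i\le l.\tag{18}$$

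Put $\pi_l=2^{-l}/N_l$. Let $Q_X$ be the nonincreasing rearrangement of $X$ on $(0,1)$, and for $j\ge2$ define
$$\mathcal X_j=\Big\{X\in\mathcal X:\int_0^{\pi_l}Q_X\le2^{-l}\text{ for all }l\ge j\Big\}.$$
If $X\in\mathcal X_j$ and $l\ge j$, then $Q_X(\pi_l)\le N_l$, so $\mathbb E(X1_{\{X>N_l\}})\le2^{-l}$. Thus each $\mathcal X_j$ is uniformly integrable. We show that these families cover $\mathcal X$.

Suppose that $X\in\mathcal X$ lies in none of them. Then the set $\mathcal L$ of indices $l$ with $\int_0^{\pi_l}Q_X>2^{-l}$ is infinite. For $l\in\mathcal L$, approximate $Q_X$ from below and rescale. This gives a right-continuous step function $\psi_l$, with rational breakpoints and values, such that
$$0\le\psi_l\le Q_X,\qquad\int_0^1\psi_l=2^{-l},\qquad\psi_l=0\text{ outside }[\delta_l,\pi_l)$$
for some $\delta_l>0$.

Start with $Z_1=0$. Given $Z_j=V^i$, choose $l_j\in\mathcal L$ with $l_j\ge\max\{i,3\}$. For $j>1$, require also that
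$$l_j>l_{j-1},\qquad\pi_{l_j}\le\delta_{l_{j-1}},\qquad2^{1-l_j}\le\pi_{l_{j-1}}.$$
Set $Z_{j+1}=Z_j+(1_{E_{l_j}}-\psi_{l_j})\mathbf e_{l_j}$, which is again one of the $V^i$.

The functions $\psi_{l_j}$ are nonzero on disjoint sets, and so are the $1_{E_{l_j}}$. Hence $Z_j$ converges pointwise to a function $Z$, and $\|Z_j\|,\|Z\|\le Q_X+1$. Dominated convergence gives $\int Z=0$. Thus $Z$ defines a test problem with solution $0$.

The function $Z$ agrees with $Z_j+1_{E_{l_j}}\mathbf e_{l_j}$ outside
$$(0,\pi_{l_j})\cup[1-2^{1-l_{j+1}},1),$$
a set of measure at most $2\pi_{l_j}$. Generate both samples from the same uniform variables. Their first $N_{l_j}$ terms then coincide with probability at least $1-2^{1-l_j}\ge3/4$. By (18), under the law of $Z$,
$$\mathbb P(\|\Phi_{N_{l_j}}\|>1/2)\ge1/2\qquad\text{for every }j.$$
Since $N_{l_j}\to\infty$, this contradicts (c). $\square$

**Corollary 2.** *No method converges in probability for all independent, identically distributed, centered integrable errors. This remains true for bounded linear equations in $\ell^2$ with a monotone operator and a unique solution.*

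**Proof.** Otherwise (a) would hold for the family of all nonnegative integrable variables. The function $h$ constructed above would then satisfy $\mathbb E(X1_{\{X>t\}})=O(h(t))$ for every such $X$. Choose $1\le t_1<t_2<\cdots$ with $h(t_j)\le4^{-j}$. Let $X=2t_j$ with probability $2^{-j}/(2t_j)$ for each $j$, and $X=0$ otherwise. Then $\mathbb EX=1$, but $\mathbb E(X1_{\{X>t_j\}})\ge2^{-j}\ge2^jh(t_j)$, a contradiction. $\square$

## 4. Applications

We give nonsmooth, noisy versions of the two problems considered in [9].

**Example 1** (convex feasibility). Let $H$ be separable, let $K\subset H$ be closed and convex, and let $\phi:H\to\mathbb R$ be continuous and convex. Suppose that $F=K\cap\{\phi\le0\}$ is nonempty, and fix $u\in H$. Take
$$A=\partial\max\{\phi,0\},\qquad B=0,\qquad S=P_K,\qquad f\equiv u.$$
Then Conditions 1–3 hold and $\Omega=F$. The subgradients need not be bounded on balls, as $\phi(x)=\sum_l\langle x,\mathbf e_l\rangle^{2l}-1$ on $\ell^2$ shows.

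Suppose that the subgradients and projections carry independent copies of a symmetric error $\xi$ with $\mathbb E\log(2+\|\xi\|)<\infty$. Cauchy errors are included. Condition 4 holds with $h(t)=O(1/\log t)$. With the first choice of weights in Remark 1, Theorem 1 gives $x_n\to P_Fu$ in norm, almost surely.

**Example 2** (signal recovery from a data stream). Suppose that independent copies of a pair $(d,b)\in\mathbb R^N\times\mathbb R$ are observed, where $d$ is a sensing vector and $b$ is the measurement. Assume that $\mathbb E\big(\|d\|\log^\delta(2+\|d\|)\big)<\infty$ for some $\delta>0$. No moment of $b$ is required. For $\tau>0$, consider
$$\min_{x\in\mathbb R^N}\ g(x)+\tau\|x\|_1,\qquad g(x)=\mathbb E\big(|\langle d,x\rangle-b|-|b|\big).$$
The function $g$ is finite and convex. A minimizer exists because
$$g(x)\ge-\mathbb E\min\{\|d\|\|x\|,|b|\}=-o(\|x\|)\qquad(\|x\|\to\infty).$$

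Take $A=\partial g$, $B=\tau\partial\|\cdot\|_1$, $S=I$ and $f=0$. One observation gives the evaluation $\tilde Ax=\operatorname{sign}(\langle d,x\rangle-b)\,d$. Its mean lies in $\partial g(x)$, and its error has norm at most $\|d\|+\mathbb E\|d\|$. By (4), Remark 1 and Theorem 1, the iterates converge almost surely to the minimizer of least Euclidean norm. Each step uses two observations and one soft thresholding, and $\delta$ need not be known.

## 5. Conclusions

Truncation, restarts and a relaxed fixed point step extend the theorem of [9] to all maximal monotone operators $A$ with full domain, and to persistent errors whose tails and truncated means decay at a known rate. A variant also allows errors in the resolvent. For centered errors described by a family of tail bounds, the method can be made to converge exactly when some method can. The results are qualitative, and no rate of convergence or numerical advantage is claimed.
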